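\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Direct estimation of density matrix elements by counting orthogonal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Wang's theorem that $K$ off-diagonal elements of an $n$-qubit density matrix can be estimated to additive error $\epsilon$, with failure probability $\delta$, from $\mathcal{O}(\log(K/\delta)/\epsilon^2)$ samples, using either random Clifford or biased mutually unbiased basis measurements. The Clifford case follows from one identity: the observed vector is orthogonal to a given stabilizer state $|\chi\rangle$ with probability exactly $(1-\langle\chi|\rho|\chi\rangle)/3$. Symmetry gives the form of this identity, and five states of a single qubit determine the constant. Off-diagonal elements are then obtained from relative frequencies, just as diagonal ones are. The proof uses no design property of the Clifford group, no shadow norm and no median of means. The $\mathcal{O}(d^3\log d/\epsilon^2)$ bound for tomography in trace distance, where $d=2^n$, follows as well.
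\end{abstract}

\maketitle

\section{Introduction}

The entries of a density matrix $\rho$ record the populations and coherences of a quantum system. Each measurement consumes a copy of the state, so it matters how many entries can be learned from one data set. For populations the answer is classical. They are outcome probabilities in the computational basis, and $K$ of them can be read from a single table of $\mathcal{O}(\log K/\epsilon^2)$ outcomes.

Wang~\cite{wang2025} showed that coherences can be estimated at the same cost with two of the measurement ensembles of classical shadow tomography: random Clifford measurements~\cite{huang2020} and biased mutually unbiased bases (MUBs)~\cite{wangcui2024}. This is Theorem~2 of Ref.~\cite{wang2025}, and Theorem~3 there derives a guarantee for full tomography from it.

For MUBs, a short argument was given earlier by Morris and Daki\'c~\cite{morris2019}: the estimator of a matrix element is bounded, so Hoeffding's inequality applies. The Clifford case has required more. It rests on the variance bound of Huang, Kueng and Preskill~\cite{huang2020}, which in turn rests on the 3-design property of the Clifford group~\cite{kueng2015,webb2016,zhu2017}. A median of means then turns the variance bound into a confidence bound. The MUB argument does not carry over to this estimator, because on stabilizer projectors it has no exponential tail bound independent of the dimension~\cite{helsen2023}.

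In this work, we extract a bounded estimator from the same Clifford data. The projectors needed to recover a matrix element all project onto stabilizer states. For such a state $\chi$, we record only whether the observed vector $v$ is orthogonal to it, and we prove that
\[
\Prob(v\perp\chi)=\frac{1-\langle\chi|\rho|\chi\rangle}{3}.
\]
The Clifford case thereby becomes the estimation of the bias of a coin. For the MUB case we adapt the argument of Ref.~\cite{morris2019}. The only statistical tool needed is Hoeffding's inequality.

The closest earlier results on this identity that we know are the overlap counts for stabilizer states in Refs.~\cite{garcia2014,kueng2015}. In particular, Garc\'ia, Markov and Cross~\cite{garcia2014} found that asymptotically one third of all stabilizer states are orthogonal to a given one, which corresponds to $\rho=I/d$. The general freedom to change the estimator while keeping the measurement is also well known~\cite{innocenti2023,caprotti2026}. Our contribution is the identity for arbitrary $\rho$, its proof without enumeration, and its use for estimation.

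\section{Reduction to rank-1 observables}

Throughout, $\rho$ is an arbitrary state of $n\ge1$ qubits and $d=2^n$. Computational basis vectors are labeled by strings $x\in\mathbb{F}_2^n$. We write $0$ for the zero string, $e$ for $10\cdots0$, and $u_x=\langle x|u\rangle$ for the amplitudes of a vector $u$.

\subsection{Diagonal Elements}

Hoeffding's inequality~\cite{hoeffding1963} states that if a real random variable $\hat o$ takes values in an interval of length $\ell$, then the mean $\bar o$ of $N$ independent copies satisfies
\begin{equation}\label{eq:hoeffding}
\Prob\big(|\bar o-\E\hat o|\ge\eta\big)\le 2\exp(-2N\eta^2/\ell^2).
\end{equation}
In a computational basis measurement, the indicator of the outcome $j$ has mean $\rho_{jj}$, so Eq.~\eqref{eq:hoeffding} applies with $\ell=1$.

\subsection{Off-diagonal Elements}

For $j\ne k$, put
\[
|\phi_{jk}\rangle=\frac{|j\rangle+|k\rangle}{\sqrt2},\qquad
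|\psi_{jk}\rangle=\frac{|j\rangle+i|k\rangle}{\sqrt2}.
\]
Expanding the two expectation values gives the usual polarization formulas~\cite{caves2002,wang2025}
\begin{equation}\label{eq:polar}
\begin{aligned}
\operatorname{Re}\rho_{jk}&=\langle\phi_{jk}|\rho|\phi_{jk}\rangle-\tfrac12(\rho_{jj}+\rho_{kk}),\\
\operatorname{Im}\rho_{jk}&=\tfrac12(\rho_{jj}+\rho_{kk})-\langle\psi_{jk}|\rho|\psi_{jk}\rangle.
\end{aligned}
\end{equation}
It therefore suffices to find, for each ensemble, a bounded unbiased estimator of $\langle\chi|\rho|\chi\rangle$ when $\chi$ is $\phi_{jk}$ or $\psi_{jk}$.

\section{Estimating multiple density matrix elements with bounded estimators}

\subsection{Randomized Measurement Framework}

\emph{Random Clifford measurements.}
A Pauli operator is a tensor product of the matrices $I,X,Y,Z$ times a power of $i$. A Clifford unitary is one that conjugates Pauli operators to Pauli operators. The stabilizer states are the vectors $C|0\rangle$ with $C$ Clifford. Up to phase they form a finite set $\mathcal S$. We use two basic facts.

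\begin{enumerate}
\item[(a)] Pauli operators, Hadamard and phase gates, and the CNOT circuits $|x\rangle\mapsto|Lx\rangle$ with $L\in\mathrm{GL}(n,\mathbb F_2)$ are Clifford. The maps $L$ are transitive on nonzero strings. Hence $|j\rangle$ and $(|j\rangle+\omega|k\rangle)/\sqrt2$ are stabilizer states for $j\ne k$ and $\omega^4=1$. To obtain the latter, prepare $(|0\rangle+\omega|e\rangle)/\sqrt2$, map $e$ to $j\oplus k$, and add $j$ by bit flips.
\item[(b)] The projector onto a stabilizer state is an average of Pauli operators that fix the state. This follows by conjugating $\proj0=[(I+Z)/2]^{\otimes n}$.
\end{enumerate}

In one round we apply a uniformly random Clifford unitary $U$, measure in the computational basis, and record $|v\rangle=U^\dagger|y\rangle$, where $y$ is the outcome. For each of the $d$ fixed strings $y$, the state $U^\dagger|y\rangle$ is uniform on $\mathcal S$. Born's rule therefore gives
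\begin{equation}\label{eq:born}
\Prob(v=s)=\frac{d}{|\mathcal S|}\,\langle s|\rho|s\rangle,\qquad s\in\mathcal S.
\end{equation}

\emph{Biased MUB measurements.}
Let $\mathcal B_0,\dots,\mathcal B_d$ be orthonormal bases such that $|\langle u|u'\rangle|^2=1/d$ for vectors from different bases, with $\mathcal B_0$ the computational basis. In one round we measure in $\mathcal B_b$ with probability $p_b$, where $p_0=1/2$ and $p_b=1/(2d)$ for $b\ge1$. We record $b$ and the observed vector $v\in\mathcal B_b$.

\subsection{Estimating Off-diagonal Elements via Sample Means}

\begin{lemma}\label{lem:clifford}
Under random Clifford measurements, every stabilizer state $\chi$ satisfies
\[
\Prob(v\perp\chi)=\tfrac13\big(1-\langle\chi|\rho|\chi\rangle\big).
\]
Thus the estimator
\begin{equation}\label{eq:estC}
\hat o_\chi=1-3\cdot\mathbf 1[v\perp\chi]\in\{1,-2\}
\end{equation}
has mean $\langle\chi|\rho|\chi\rangle$.
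\end{lemma}

\begin{proof}
\textit{(1) The form of the probability.}
By Eq.~\eqref{eq:born}, the probability is $\tr(\rho E_\chi)$, where
\[
E_\chi=\frac{d}{|\mathcal S|}\sum_{s\in\mathcal S,\ s\perp\chi}\proj s .
\]
Every Clifford unitary $C$ permutes $\mathcal S$, so $E_{C\chi}=CE_\chi C^\dagger$. In particular, $E_0$ commutes with the Clifford unitaries that fix $|0\rangle$. The $Z$ gates force $E_0$ to be diagonal, and the CNOT circuits force its diagonal entries at nonzero strings to have a common value $q$. Since $E_0|0\rangle=0$, we get $E_0=q(I-\proj0)$. Conjugating gives
\begin{equation}\label{eq:q}
\Prob(v\perp\chi)=q\big(1-\langle\chi|\rho|\chi\rangle\big),
\end{equation}
with the same $q$ for all $\chi\in\mathcal S$ and all $\rho$.

\textit{(2) The constant.}
Every $s\in\mathcal S$ with $s_0\ne0$ satisfies
\begin{equation}\label{eq:ratio}
s_e/s_0\in\{0,\pm1,\pm i\}.
\end{equation}
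This familiar fact~\cite{dehaene2003} follows from (b). If $s_e\neq0$, then $\langle e|s\rangle\langle s|0\rangle\ne0$, so some Pauli operator $P$ fixing $s$ has $\langle e|P|0\rangle\ne0$. That entry is a power of $i$ and is the only nonzero entry in its row. Hence $s_e=\langle e|P|s\rangle=\langle e|P|0\rangle s_0$.

Now take $\rho=\proj0$, so that $v_0\ne0$ with certainty. By Eq.~\eqref{eq:ratio}, $v$ is orthogonal to exactly one of the five stabilizer states
\[
|e\rangle,\qquad \frac{|0\rangle\pm|e\rangle}{\sqrt2},\qquad \frac{|0\rangle\pm i|e\rangle}{\sqrt2}.
\]
Adding their probabilities from Eq.~\eqref{eq:q} gives $1=q+4\cdot q/2$, so $q=1/3$.
\end{proof}

The next lemma is the argument of Morris and Daki\'c~\cite{morris2019}, written for the biased distribution.

\begin{lemma}\label{lem:mub}
Under biased MUB measurements, for $\chi\in\{\phi_{jk},\psi_{jk}\}$, the estimator
\begin{equation}\label{eq:estM}
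\hat o_\chi=\frac1d+\frac1{p_b}\Big(|\langle\chi|v\rangle|^2-\frac1d\Big)
\end{equation}
has mean $\langle\chi|\rho|\chi\rangle$ and satisfies $|\hat o_\chi-1/d|\le2$.
\end{lemma}

\begin{proof}
The traceless matrices diagonal in $\mathcal B_b$ form a space of dimension $d-1$. By unbiasedness, these $d+1$ spaces are orthogonal in the Hilbert--Schmidt inner product, so they span all traceless matrices. Projecting $A=\proj\chi-I/d$ onto them gives the standard expansion~\cite{wootters1989}
\begin{equation}\label{eq:mub}
A=\sum_{b=0}^d\sum_{u\in\mathcal B_b}\langle u|A|u\rangle\,\proj u .
\end{equation}
The outcome $(b,u)$ has probability $p_b\langle u|\rho|u\rangle$. Hence $\E\hat o_\chi=1/d+\tr(\rho A)=\langle\chi|\rho|\chi\rangle$.

Finally, $|\langle\chi|v\rangle|^2$ lies in $\{0,1/2\}$ if $b=0$. It lies in $[0,2/d]$ if $b\ge1$, since then $|v_j|=|v_k|=d^{-1/2}$. In both cases $|\hat o_\chi-1/d|\le2$.
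\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho_{j_1k_1},\dots,\rho_{j_Kk_K}$ be off-diagonal elements, let $\epsilon>0$ and $0<\delta<1$, and let
\[
N\ge\frac{72}{\epsilon^2}\ln\frac{8K}{\delta}.
\]
Carry out the following two steps.
\begin{enumerate}
\item \emph{Diagonal elements:} Measure $N$ copies in the computational basis, and estimate each $\rho_{j_tj_t}$ and $\rho_{k_tk_t}$ by its relative frequency.
\item \emph{Off-diagonal elements:} Measure $N$ copies with random Clifford or with biased MUB measurements. For each $\chi\in\{\phi_{j_tk_t},\psi_{j_tk_t}\}$, estimate $\langle\chi|\rho|\chi\rangle$ by the sample mean of Eq.~\eqref{eq:estC} or Eq.~\eqref{eq:estM}, respectively.
\end{enumerate}
With probability at least $1-\delta$, all these estimates have error at most $\epsilon/3$, and the values obtained from Eq.~\eqref{eq:polar} satisfy
\[
|\tilde\rho_{j_tk_t}-\rho_{j_tk_t}|\le\epsilon,\qquad t=1,\dots,K.
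\]
\end{theorem}

\begin{proof}
There are at most $4K$ sample means. Each averages an unbiased estimator with values in an interval of length at most $4$. By Eq.~\eqref{eq:hoeffding} and the union bound, the probability that some error exceeds $\epsilon/3$ is at most $8K\exp(-N\epsilon^2/72)\le\delta$. Otherwise, each line of Eq.~\eqref{eq:polar} has error at most $2\epsilon/3$, and the complex error is at most $2\sqrt2\,\epsilon/3<\epsilon$.
\end{proof}

\subsection{Comparison with Earlier Proofs}

Theorem~\ref{thm:main} has the same measurements and the same sample complexity as Theorem~2 of Ref.~\cite{wang2025}. It holds for every state, its constant is independent of $d$, and the measurements do not depend on the target elements.

The simplification lies in the Clifford case. Born's rule contributes one factor of $\proj s$, and the square of the usual estimator contributes two more. Its variance is therefore a third moment of stabilizer states. Earlier analyses evaluate this moment through the 3-design property~\cite{huang2020}, or through joint probabilities for pairs of Pauli operators, as in work on shallow circuits~\cite{cho2026}. They also have to invert the measurement channel and to pass from a variance to a tail bound. Lemma~\ref{lem:clifford} replaces all three steps, and it does not even require the value of $|\mathcal S|$.

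For Clifford data, our post-processing differs from that of Ref.~\cite{wang2025}. It remains efficient, since orthogonality of two stabilizer states can be decided in time polynomial in $n$~\cite{aaronson2004}. For readers who want the original post-processing, the Appendix shows that the same symmetry argument covers it too. Neither of our theorems depends on the Appendix.

\section{From entrywise estimation to tomography in trace distance}

The passage to trace distance is the norm comparison used in Refs.~\cite{morris2019,wang2025}.

\begin{theorem}\label{thm:trace}
With either ensemble, using
\[
N\ge\frac{18\,d^3}{\epsilon^2}\ln\frac{4d^2}{\delta}
\]
copies in each step of Theorem~\ref{thm:main} gives a Hermitian matrix $\tilde\rho$ such that, with probability at least $1-\delta$, every entry has error at most $2\epsilon/d^{3/2}$ and $\frac12\|\tilde\rho-\rho\|_1\le\epsilon$.
\end{theorem}

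\begin{proof}
Apply Theorem~\ref{thm:main} to the $K=d(d-1)/2$ elements above the diagonal with accuracy $\epsilon_1=2\epsilon/d^{3/2}$. The first step supplies the diagonal, and complex conjugation supplies the remaining entries. When every entry has error at most $\epsilon_1$, the Cauchy--Schwarz inequality for the singular values gives
\[
\|\tilde\rho-\rho\|_1\le\sqrt d\,\|\tilde\rho-\rho\|_2\le d^{3/2}\epsilon_1=2\epsilon,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.
\end{proof}

If a physical state is required, replace $\tilde\rho$ by the nearest density matrix in $\|\cdot\|_2$. Projection onto a closed convex set containing $\rho$ does not increase $\|\tilde\rho-\rho\|_2$, so the trace distance bound still holds.

\section{Conclusion}

Under a random Clifford measurement, the probability of an outcome orthogonal to a stabilizer state is one third of the infidelity with that state. Coherences can therefore be estimated by counting, and the logarithmic dependence on $K$ has the same explanation as for populations: Hoeffding's inequality and a union bound. Together with the bounded MUB estimator of Morris and Daki\'c, this proves both the entrywise and the trace distance guarantees of Ref.~\cite{wang2025}. Since Lemma~\ref{lem:clifford} holds for all stabilizer states, the same data also estimate the fidelities with any $K$ of them at the same cost.

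\appendix*
\section{The conventional post-processing}

Reference~\cite{wang2025} takes a median of means of the following estimators of $F=\langle\chi|\rho|\chi\rangle$. For biased MUBs, its reconstruction channel sends $\proj v$ to $I/d+(\proj v-I/d)/p_b$, which gives exactly Eq.~\eqref{eq:estM}. For Clifford measurements, it uses
\[
\hat w_\chi=(d+1)|\langle\chi|v\rangle|^2-1.
\]
The moments of $\hat w_\chi$ are known~\cite{kueng2015,huang2020}. They also follow from the two steps in the proof of Lemma~\ref{lem:clifford}.

\begin{lemma}
For every stabilizer state $\chi$, we have $\E\hat w_\chi=F$ and $\operatorname{Var}\hat w_\chi\le2$.
\end{lemma}

\begin{proof}
By Clifford covariance, assume $|\chi\rangle=|0\rangle$. Let $s$ be uniform on $\mathcal S$. Then $\E|v_0|^{2m}=\tr(\rho G_m)$, where $G_m=d\,\E\big[|s_0|^{2m}\proj s\big]$ and $G_0=I$. The operator $G_m$ commutes with the Clifford unitaries fixing $|0\rangle$, so
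\[
G_m=a_m\proj0+c_m(I-\proj0),
\]
with $a_m=d\,\E|s_0|^{2m+2}$ and $c_m=d\,\E[|s_0|^{2m}|s_e|^2]$. Taking the trace gives
\[
a_m+(d-1)c_m=a_{m-1},\qquad a_0=1.
\]

By Eq.~\eqref{eq:ratio}, the pair $(s_0,s_e)$ is a multiple of one of the six one-qubit stabilizer states. Clifford gates on the first qubit preserve its norm and permute these six transitively. Given any nonzero norm, the six are therefore equally likely. Averaging over them gives $a_1=2c_1$ and $a_2=3c_2$. Thus $c_1=1/(d+1)$ and $c_2=2/[(d+1)(d+2)]$, so
\[
\E|v_0|^2=\frac{1+F}{d+1},\qquad
\E|v_0|^4=\frac{2+4F}{(d+1)(d+2)}.
\]
It follows that $\E\hat w_\chi=F$ and
\[
\operatorname{Var}\hat w_\chi\le2+4F-(1+F)^2=2-(1-F)^2.\qedhere
\]
\end{proof}

Both conventional estimators are thus unbiased with variance at most $4$. By Chebyshev's inequality, a mean of $\lceil144/\epsilon^2\rceil$ samples has error above $\epsilon/3$ with probability at most $1/4$. By Eq.~\eqref{eq:hoeffding}, the median of $B$ independent such means does so with probability at most $2\exp(-B/8)$. With $B=\lceil8\ln(8K/\delta)\rceil$, the proof of Theorem~\ref{thm:main} goes through. For $\epsilon\le1$, this uses $\mathcal O(\log(K/\delta)/\epsilon^2)$ samples.

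We can also recover the bound $3/2$ on the squared shadow norm that Ref.~\cite{wang2025} obtains for MUBs generated by Clifford circuits. Let $b\ge1$ and $u\in\mathcal B_b$. The $d$ images of $u$ under products of $Z$ gates are orthonormal, and they lie in $\mathcal B_b$ up to phase, so they exhaust $\mathcal B_b$. For $|\chi\rangle=(|j\rangle+\omega|k\rangle)/\sqrt2$, these gates change only the sign of $\langle u|A|u\rangle=\operatorname{Re}(\omega u_j\bar u_k)$. Its square therefore has a single value $\alpha_b$ on $\mathcal B_b$. By the orthogonal decomposition~\eqref{eq:mub}, $d\sum_{b\ge1}\alpha_b$ is the squared Hilbert--Schmidt norm of the off-diagonal part of $A$, which is $1/2$. The diagonal entries of $A$ have modulus at most $1/2$, so for every $\rho$,
\[
\E\Big(\hat o_\chi-\frac1d\Big)^2\le2\cdot\frac14+2d\sum_{b\ge1}\alpha_b=\frac32.
\]

\begin{thebibliography}{99}

\bibitem{wang2025}
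Y.~Wang, \emph{Direct reconstruction of the quantum density matrix elements with classical shadow tomography}, arXiv:2505.15243 (2025).

\bibitem{huang2020}
H.-Y.~Huang, R.~Kueng, and J.~Preskill, Nature Physics \textbf{16}, 1050 (2020).

\bibitem{wangcui2024}
Y.~Wang and W.~Cui, Physical Review A \textbf{109}, 062406 (2024).

\bibitem{morris2019}
J.~Morris and B.~Daki\'c, \emph{Selective quantum state tomography}, arXiv:1909.05880 (2019).

\bibitem{kueng2015}
R.~Kueng and D.~Gross, \emph{Qubit stabilizer states are complex projective 3-designs}, arXiv:1510.02767 (2015).

\bibitem{webb2016}
Z.~Webb, \emph{The Clifford group forms a unitary 3-design}, arXiv:1510.02769 (2015).

\bibitem{zhu2017}
H.~Zhu, Physical Review A \textbf{96}, 062336 (2017).

\bibitem{helsen2023}
J.~Helsen and M.~Walter, \emph{Thrifty shadow estimation: re-using quantum circuits and bounding tails}, arXiv:2212.06240 (2022), Theorem~6.

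\bibitem{garcia2014}
H.~J.~Garc\'ia, I.~L.~Markov, and A.~W.~Cross, \emph{On the geometry of stabilizer states}, arXiv:1711.07848, Corollary~6.

\bibitem{innocenti2023}
L.~Innocenti \emph{et al.}, PRX Quantum \textbf{4}, 040328 (2023).

\bibitem{caprotti2026}
A.~Caprotti, J.~Morris, and B.~Daki\'c, \emph{Post-processing optimization and optimal bounds for non-adaptive shadow tomography}, arXiv:2601.16266 (2026).

\bibitem{hoeffding1963}
W.~Hoeffding, Journal of the American Statistical Association \textbf{58}, 13 (1963).

\bibitem{caves2002}
C.~M.~Caves, C.~A.~Fuchs, and R.~Schack, Journal of Mathematical Physics \textbf{43}, 4537 (2002).

\bibitem{dehaene2003}
J.~Dehaene and B.~De~Moor, Physical Review A \textbf{68}, 042318 (2003).

\bibitem{wootters1989}
W.~K.~Wootters and B.~D.~Fields, Annals of Physics \textbf{191}, 363 (1989).

\bibitem{cho2026}
G.~Cho, C.~Oh, and D.~Kim, \emph{Quantum state learning beyond approximate unitary designs}, arXiv:2609.39994 (2026).

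\bibitem{aaronson2004}
S.~Aaronson and D.~Gottesman, Physical Review A \textbf{70}, 052328 (2004).

\end{thebibliography}
\end{document}
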